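\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diverg}[2]{D(#1\Vert #2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Divergence Scaling for Distribution Matching\\ over Noisy Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic block codes with feedback are used to match the output of a discrete memoryless channel to a memoryless target while keeping the equivocation of the message bounded. For every target that is induced by a full-support input and is not capacity-achieving, the least divergence at block length $n$ is shown to be $(\kappa+o(1))\ln n$ with an explicit $\kappa$. The known noiseless value $\kappa=1/2$ is a point of discontinuity: weak binary symmetric noise makes the divergence bounded. Under a non-degeneracy condition, the same $\kappa$ determines the second-order term of feedback coding with an average cost constraint and bounded equivocation, where the best codes carry $nC-\kappa\ln n+o(\ln n)$ nats.
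\end{abstract}

\section{Introduction}
\label{sec:intro}
A distribution matcher (DM) turns a uniform message into a string that resembles the output of a memoryless source and from which the message can be read back. DMs shape signals under an energy constraint~\cite{bss}, and their divergence from the target measures what is lost to a finite block length $n$. For one-to-one DMs and non-uniform targets the least divergence grows as $\frac12\ln n$. This was shown by Schulte and Geiger~\cite{sg} for binary strings and by Kramer~\cite{kramer} for finite alphabets; see also~\cite{ild} for one-to-many mappings and~\cite{dk} for targets with memory. In these works the string is read without noise. The aim here is to find the scaling when the string passes through a discrete memoryless channel (DMC) with feedback, and when it is the channel \emph{output} that must resemble the target and reveal the message.

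We solve this problem for every DMC and every target that is induced by a full-support input and is not capacity-achieving. With bounded equivocation, or with vanishing error probability, the least divergence of a deterministic code is $(\kappa+o(1))\ln n$. If the channel matrix has linearly independent rows then
\begin{align}
 \kappa=\frac{V_h+\big(\sqrt{V_r}-\sqrt{V_g}\big)_+^2}{2V_g}+\frac12\,\mathbf 1\{V_r=0\}
 \label{eq:intro}
\end{align}
where $V_g,V_h,V_r$ are the variances of three parts of the information density. A noiseless channel has $V_h=V_r=0$, so the law of~\cite{sg,kramer} is the indicator in \eqref{eq:intro}. Noise can remove this term. For example, the divergence over a binary symmetric channel is bounded if the varentropy of the noise is positive and less than that of the target.

The result has a consequence for channel coding. Under an average cost constraint, the Schalkwijk--Kailath scheme~\cite{sk} approaches the capacity of the Gaussian channel without the usual loss of order $\sqrt n$; see also~\cite{tft}. For DMCs, feedback is known to improve the $\sqrt n$ term under constraints on the mean and variance of the cost~\cite{mw}. We show that if only the mean is constrained, the equivocation is bounded, and the optimal input is non-degenerate, then the $\sqrt n$ term is absent and the loss is $(\kappa+o(1))\ln n$. To our knowledge, this coefficient had not been determined for noisy DMCs.

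Several earlier ideas are related to ours. Output divergences of good codes without feedback are bounded in~\cite{pv}. Posterior matching~\cite{sf} makes the outputs exactly memoryless, but it uses a continuous message point that cannot be fully recovered in $n$ steps. The view of a feedback encoder as a controller of the information density is developed in~\cite{wsa}. Our main tool for the coding theorem is adapted from Kyle's model of insider trading~\cite{kyle} and its versions with gradually arriving information~\cite{bp,ccd}, in which a process is steered to a privately known value while an observer sees no drift.

Sec.~\ref{sec:prelim} defines the model and $\kappa$ and states three lemmas. Sec.~\ref{sec:steer} bounds from both sides the divergence needed to steer the information density. Sec.~\ref{sec:main} derives the two main results, Theorems~\ref{thm:main} and~\ref{thm:cost}. The longer proofs are in Appendixes~\ref{app:random}--\ref{app:encoder}.

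\section{Preliminaries}
\label{sec:prelim}
\subsection{Basic Notation}
Logarithms are natural and $(t)_+=\max(t,0)$. The letter $c$ denotes a positive constant that may change from one occurrence to the next. Such constants, and those in $O(\cdot)$, do not depend on the block length, the time index, or the realization.

A DMC $W$ has finite alphabets $\set X$ and $\set Y$ and rows $W_x=W(\cdot|x)$. The target is a probability mass function (pmf) $Q$ with $Q(y)>0$ for all $y\in\set Y$. Let $\set P_Q$ be the set of input pmfs whose output pmf is $Q$, and define
\begin{align}
 w_x(y)=\frac{W(y|x)}{Q(y)},\qquad \imath(x,y)=\ln w_x(y),\qquad d(x)=\diverg{W_x}{Q}.
\end{align}
Functions of $(x,y)$ are evaluated only where $W(y|x)>0$. The mutual information of $P\in\set P_Q$ is $I(P,W)=\sum_xP(x)d(x)$.

We call $Q$ \emph{regular} if $\set P_Q$ contains a pmf with full support and $d$ is not constant. Given the first condition, the second can fail only if $Q$ is the capacity-achieving output pmf. For a noiseless channel, the regular targets are the non-uniform ones.

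\subsection{Feedback Distribution Matchers}
A \emph{feedback DM} has a message $M$ that is uniform on $\{1,\dots,K\}$ and inputs $X_i$, $i=1,\dots,n$, that are deterministic functions of $(M,Y^{i-1})$. Its divergence is
\begin{align}
 D_n=\diverg{P_{Y^n}}{Q^n}
\end{align}
and its equivocation is $H(M|Y^n)$. For a noiseless channel, zero equivocation gives the one-to-one DMs of~\cite{sg,kramer}. The error probability $P_e$ of the best decoder satisfies $P_e\le H(M|Y^n)$, because $1-\max_m\pi(m)\le H(\pi)$ for every pmf $\pi$.

Let $S_i=\sum_{j\le i}\imath(X_j,Y_j)$. Bayes' rule gives
\begin{align}
 S_n=\ln K+\ln P_{M|Y^n}(M|Y^n)+\ln\frac{P_{Y^n}(Y^n)}{Q^n(Y^n)}.
 \label{eq:bayes}
\end{align}
The negative part of the last term has mean at most $1$, so its absolute value has mean at most $D_n+2$. The expectation of \eqref{eq:bayes} is
\begin{align}
 \sum_{i=1}^n\E\, d(X_i)=\ln K-H(M|Y^n)+D_n.
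 \label{eq:mean}
\end{align}

\subsection{Three Variances}
For functions on $\set Y$ write $\ip{f}{f'}=\sum_yQ(y)f(y)f'(y)$ and $\|f\|^2=\ip ff$. These functions split orthogonally into the constants and the two spaces
\begin{align}
 \set G=\operatorname{span}\{w_x-1:x\in\set X\},\qquad
 \set H=\{h:\ip{h}{w_x}=0\text{ for all }x\in\set X\}.
\end{align}
Observe that $\ip h{w_x}=\E[h(Y)|X=x]$, so an encoder cannot bias a function in $\set H$.

A regular $Q$ is \emph{rigid} if $I(P,W)$ has the same value $I$ for all $P\in\set P_Q$. This holds, e.g., if the rows of $W$ are linearly independent. Rigidity means that $\sum_x\phi(x)d(x)=0$ whenever $\sum_x\phi(x)w_x=0$. A rigid $Q$ thus has a unique $g\in\set G$ with
\begin{align}
 \ip g{w_x}=d(x)-I\quad\text{for all }x\in\set X
\end{align}
and $g\neq0$ since $d$ is not constant. The function
\begin{align}
 \nu(x,y)=\imath(x,y)-I-g(y)
\end{align}
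has mean zero under every row $W_x$. For $P\in\set P_Q$ and $(X,Y)\sim P\times W$, let
\begin{align}
 f(y)=\E[\nu(X,Y)|Y=y]=\sum_xP(x)w_x(y)\nu(x,y)
\end{align}
and let $h$ be the projection of $f$ onto $\set H$. Define
\begin{align}
 V_g=\|g\|^2,\qquad V_h(P)=\|h\|^2,\qquad V_r(P)=\E\big[(\nu(X,Y)-h(Y))^2\big].
\end{align}
We have $\E[\nu h]=V_h$ and $\E[\nu^2]=V_h+V_r$.

The channel is \emph{singular} if $W(y|x)=W(y|x')$ whenever both are positive, cf.~\cite{aw}. In this case $\imath$ depends on $y$ only, every regular $Q$ is rigid, and $\nu=f=h$ for all $P\in\set P_Q$. For $P$ with full support, $V_r(P)=0$ if and only if $W$ is singular.

For rigid $Q$ we define
\begin{align}
 \kappa=\min_{P\in\set P_Q}\frac{V_h(P)+\big(\sqrt{V_r(P)}-\sqrt{V_g}\big)_+^2}{2V_g}
 +\frac12\,\mathbf 1\{W\text{ is singular}\}.
 \label{eq:kappa}
\end{align}
For regular $Q$ that is not rigid we define $\kappa=0$.

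\subsection{Three Lemmas}
The first lemma is elementary, and the other two are proved in Appendixes~\ref{app:random} and~\ref{app:moments}.

\begin{lemma}\label{lem:square}
For real $z,\mu$, positive $\tau$, and $t=z/(\tau+1)$ we have
\begin{align}
 \frac{(z+\mu)^2}{\tau}-\frac{z^2}{\tau+1}\ge t^2+2t\mu.
\end{align}
\end{lemma}
\begin{proof}
The two sides differ by $(t+\mu)^2/\tau$.
\end{proof}

A \emph{randomized encoder} is defined like a feedback DM, but with an arbitrary random seed in place of $M$. We write $\bar P$ for the pmf of its output string and
\begin{align}
 J=S_n-\ln\frac{\bar P(Y^n)}{Q^n(Y^n)}
\end{align}
for the information density between the seed and $Y^n$. The next lemma combines standard random coding bounds for equivocation and resolvability, cf.~\cite{hk}.

\begin{lemma}\label{lem:random}
For all $c_0,\epsilon>0$ there are constants $a$ and $c$ with the following property. Suppose $K\ge n^2$ and a randomized encoder satisfies $|\ln(\bar P/Q^n)|\le n$ and $\E[(J-\ln K-a)^2]\le c_0^2$. Then there is a feedback DM with $K$ messages, $H(M|Y^n)\le\epsilon$, and $D_n\le\diverg{\bar P}{Q^n}+c$.
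\end{lemma}

\begin{lemma}\label{lem:moments}
Let $\ell=\lfloor n/2\rfloor$ and $\tau_i=n-i+1$. Let $x_\ell,\dots,x_n$ be an adapted process in $\mathbb R$ or $\mathbb R^2$ with $|x_i-x_{i-1}|\le c$, $|x_\ell|\le cn$, and $\E|x_\ell|^m=O(n^{m/2})$ for each $m\ge1$. Put $t_i=|x_{i-1}|/\tau_{i-1}$ and suppose that
\begin{align}
 \E[x_i-x_{i-1}\,|\,\mathrm{past}]&=-Ax_{i-1}/\tau_{i-1}+O(t_i^2)\label{eq:drift}\\
 \E[(x_i-x_{i-1})(x_i-x_{i-1})^T\,|\,\mathrm{past}]&=A\Sigma+\Sigma A^T-\Sigma+O(t_i)\label{eq:cov}
\end{align}
for fixed matrices $A$ and $\Sigma$, where $A$ is lower triangular with diagonal entries larger than $1/2$. Then $\E|x_i|^m=O(\tau_i^{m/2})$ for each $m\ge1$, and
\begin{align}
 \sum_{i=\ell}^n\tau_i^{-2}\,\big\|\E[x_ix_i^T]-\tau_i\Sigma\big\|=O(1).
 \label{eq:covsum}
\end{align}
\end{lemma}

\section{Bounds for Steering the Information Density}
\label{sec:steer}
We begin with an informal picture. By \eqref{eq:bayes}, a good DM must bring $S_n$ to within about $\ln n$ of $\ln K$, whereas an uncontrolled sum fluctuates on the scale $\sqrt n$. Each increment of $S_i$ has the form $I+g+h+(\nu-h)$. Only the part $g$ can be biased, and a visible bias $\mu$ costs about $\mu^2/(2V_g)$ in divergence. A fluctuation of variance $v$ that an observer of the outputs learns with $\tau$ steps to go therefore costs $v/(2V_g\tau)$ to undo. Summing over $\tau$ gives $v\ln n/(2V_g)$.

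The parts $g$ and $h$ are seen at once. The residual $\nu-h$ need not be, but its sum must be disclosed by the end because $S_n$ is then nearly known. The encoder can arrange this disclosure so that it cancels the fluctuations of $g$. The cancellation is complete if $0<V_r<V_g$. If $V_r>V_g$ then there is too much to disclose, and if $V_r=0$ then there is nothing.

\subsection{Lower Bound}
The following theorem is proved in Appendix~\ref{app:converse}. Its last sentence is needed only for Theorem~\ref{thm:cost}.

\begin{theorem}\label{thm:converse}
Let $Q$ be rigid. Consider feedback DMs, for a sequence of block lengths $n\to\infty$, with $D_n=O(\ln n)$ and
\begin{align}
 \pi_0:=\liminf_n\Pr\big[P_{M|Y^n}(M|Y^n)\ge1/n\big]>0.
\end{align}
Then $\frac1n\ln K\to I$ and $\liminf_n D_n/\ln n\ge\pi_0\kappa$. This remains true, with the same $\kappa$, if the channel has finitely many extra input letters outside $\set X$ and the expected number of their uses is $O(\ln n)$.
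\end{theorem}

\subsection{A Randomized Encoder}
\label{subsec:encoder}
Let $Q$ be regular, fix $P\in\set P_Q$ with full support, and write $I=I(P,W)$. Note that $I>0$. If $Q$ is not rigid or $W$ is singular, put $\kappa'=\kappa$. Otherwise fix $\beta>\sqrt{V_r(P)/V_g}$ and put
\begin{align}
 \kappa'=\frac{V_h(P)+(1-\beta)^2V_g}{2V_g}.
 \label{eq:kappaprime}
\end{align}

\begin{theorem}\label{thm:encoder}
There is a constant $c_0$ such that, for all large $n$ and all $|b|\le2\sqrt n$, some randomized encoder satisfies $|\ln(\bar P/Q^n)|\le n$ and
\begin{align}
 \E[(J-nI-b)^2]\le c_0^2,\qquad \diverg{\bar P}{Q^n}\le\kappa'\ln n+c_0.
\end{align}
\end{theorem}

We describe the encoder for rigid $Q$ and non-singular $W$. Appendix~\ref{app:encoder} analyzes it and treats the two simpler cases. Define
\begin{align}
 \eta=h-\beta g,\qquad k=\eta-f,\qquad \sigma^2=\|\eta\|^2-\E[\nu^2]=\beta^2V_g-V_r>0.
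 \label{eq:design}
\end{align}
Since $f$ has mean zero, $k=-\beta g-(f-h)$ lies in $\set G$. Using $\sum_xP(x)w_x=1$, we can thus choose functions $\phi_g,\phi_k$ on $\set X$ that each sum to zero and satisfy
\begin{align}
 \sum_x\phi_g(x)w_x=g,\qquad\sum_x\phi_k(x)w_x=k.
\end{align}
Let $\clip(\cdot)$ truncate to $[-c_1,c_1]$, where $c_1>0$ is so small that $c_1(|\phi_g|+|\phi_k|)\le P/2$. Let $\ell$ and $\tau_i$ be as in Lemma~\ref{lem:moments}.

The first $\ell$ inputs are drawn independently from $P$. With an independent $U$ that is uniform on $[0,1]$, the encoder then forms
\begin{align}
 \xi_\ell=U+\sum_{i\le\ell}\big(\nu(X_i,Y_i)-f(Y_i)\big),\qquad
 z_\ell=-b+\sum_{i\le\ell}\big(g(Y_i)+f(Y_i)\big).
\end{align}
For $i>\ell$ it draws $X_i$ from $P+u_i\phi_g+e_i\phi_k$, where
\begin{align}
 u_i=\clip\Big(\frac{-z_{i-1}}{V_g\tau_{i-1}}\Big),\qquad
 e_i=\clip\Big(\frac{\xi_{i-1}}{\sigma^2\tau_{i-1}}\Big)
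\end{align}
and it updates
\begin{align}
 \xi_i&=\xi_{i-1}+\nu(X_i,Y_i)-\eta(Y_i)-\beta V_gu_i\label{eq:xi}\\
 z_i&=z_{i-1}+g(Y_i)+\eta(Y_i)+\beta V_gu_i-\ln\big(1+u_ig(Y_i)\big).\label{eq:z}
\end{align}
The state $z_i$ is a function of $Y^i$, and the control $u_i$ is paid for in divergence. The state $\xi_i$ is private, and $e_i$ plays the role of the insider's order in~\cite{kyle}. It turns out to add only $O(1)$ to the divergence.

Lemma~\ref{lem:random} and Theorem~\ref{thm:encoder} with $b=\ln K-nI+a$ give the following result.

\begin{corollary}\label{cor:code}
For each $\epsilon>0$ there is a constant $c_2$ such that, for all large $n$ and every integer $K$ with $|\ln K-nI|\le\sqrt n$, there is a feedback DM with $K$ messages, $H(M|Y^n)\le\epsilon$, and $D_n\le\kappa'\ln n+c_2$.
\end{corollary}

\section{Divergence for Feedback Distribution Matchers}
\label{sec:main}
\subsection{Scaling}
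Let $D_n^*(\epsilon)$ be the infimum of $D_n$ over the feedback DMs with $H(M|Y^n)\le\epsilon$ and any number of messages.

\begin{theorem}\label{thm:main}
Let $W$ be a DMC, let $Q$ be regular, and let $\epsilon>0$.
\begin{enumerate}
\item $D_n^*(\epsilon)=\kappa\ln n+o(\ln n)$.
\item $D_n^*(\epsilon)=O(1)$ if $Q$ is not rigid, or if $Q$ is rigid, $W$ is non-singular, and some $P\in\set P_Q$ with full support has $V_h(P)=0$ and $V_r(P)<V_g$.
\item Feedback DMs with $P_e\to0$ have $D_n\ge\kappa\ln n+o(\ln n)$, and some such DMs attain equality.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds need a proof only for rigid $Q$, and only along subsequences with $D_n=O(\ln n)$. The probability that $P_{M|Y^n}(M|Y^n)<1/n$ is at most $H(M|Y^n)/\ln n$ by Markov's inequality. It is also at most $P_e+1/n$, since this event occurs together with correct decoding with probability at most $1/n$. Theorem~\ref{thm:converse} therefore applies with $\pi_0=1$ in items 1 and~3.

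The upper bounds follow from Corollary~\ref{cor:code}. The infimum of \eqref{eq:kappaprime} over $\beta$ is the fraction in \eqref{eq:kappa}. This fraction is continuous in $P$, and the pmfs with full support are dense in $\set P_Q$. Thus $\kappa'$ can be made arbitrarily close to $\kappa$. In item~2 we have $\kappa'=0$, where we choose $\beta=1$ for rigid $Q$. For item~3, let $\epsilon\to0$ and $\kappa'\to\kappa$ slowly with $n$, and use $P_e\le H(M|Y^n)$.
\end{proof}

Feedback is essential here. Suppose $\imath(x,Y)$ has positive variance under every row $W_x$ and there is no feedback. Given $M$, the sum $S_n$ then has independent terms, so $\E|S_n-\ln K|\ge c\sqrt n$ by the Berry--Esseen theorem. By \eqref{eq:bayes}, $D_n+H(M|Y^n)$ grows at least as $\sqrt n$.

\subsection{Examples}
Let $\mathsf V(P)$ be the varentropy of $P$, i.e., the variance of $-\ln P(X)$. For a binary pmf $[p,1-p]$ we write $\mathsf V(p)=p(1-p)\ln^2\frac{1-p}{p}$.

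\begin{example}
Consider the erasure channel with erasure probability $p<1$, and let $Q$ be induced by a non-uniform $P$ with full support. The channel is singular. We have $g(y)=-\ln P(y)-H(P)$ and $h(y)=pH(P)$ for unerased $y$, while $g=0$ and $h=-(1-p)H(P)$ at the erasure. Hence
\begin{align}
 \kappa=\frac12+\frac{p\,H(P)^2}{2\,\mathsf V(P)}.
\end{align}
The noiseless channel has $p=0$ and the coefficient $1/2$ of~\cite{kramer}.
\end{example}

\begin{example}\label{ex:bsc}
Consider the binary symmetric channel with crossover probability $p$ and the target $Q=[1-q,q]$, where $0<p<q<1/2$. We have $g=-\ln Q-H(Q)$ and $\set H=\{0\}$, so that $V_g=\mathsf V(q)$, $V_r=\mathsf V(p)$, and
\begin{align}
 \kappa=\frac12\left(\sqrt{\frac{\mathsf V(p)}{\mathsf V(q)}}-1\right)_+^2.
 \label{eq:bsc}
\end{align}
The divergence is bounded if $\mathsf V(p)<\mathsf V(q)$. For fixed $q$ this holds for all sufficiently small $p>0$, although $p=0$ gives $\frac12\ln n$. For instance, $(p,q)=(0.01,0.2)$ has bounded divergence, while $(p,q)=(0.1,0.4)$ has $\kappa\approx2.69$.
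\end{example}

Continuous alphabets are not covered by our proofs. We note, however, that a formal evaluation for the Gaussian channel with a Gaussian target gives $V_h=0$ and $V_g=V_r=1/2$. This is exactly the boundary of the region $\kappa=0$, which is consistent with~\cite{sk}.

\subsection{Average Cost Constraints}
Consider a DMC with input alphabet $\tilde{\set X}$ in which every output is reachable. Let $\chi(x)$ be a cost, let $\Gamma>\min_x\chi(x)$, and let $C$ be the maximum of $I(P,W)$ subject to $\E\chi(X)\le\Gamma$. The optimal output pmf $Q$ is unique and positive. By the Kuhn--Tucker conditions there is a $\lambda\ge0$ such that
\begin{align}
 s(x):=C+\lambda(\chi(x)-\Gamma)-d(x)\ge0\quad\text{for all }x\in\tilde{\set X}
\end{align}
with equality on the support of every optimal input pmf. Put $\set X=\{x:s(x)=0\}$. We call the problem \emph{non-degenerate} if $\lambda>0$, $\chi$ is not constant on $\set X$, and some optimal input pmf has support $\set X$. The pmf $Q$ is then regular for the restriction of $W$ to $\set X$, and $\kappa$ refers to this restriction.

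Let $K_n^*(\epsilon)$ be the largest number of messages of a deterministic feedback code of length $n$ with $H(M|Y^n)\le\epsilon$ and $\sum_i\E\chi(X_i)\le n\Gamma$. The expectation is over the message and the noise.

\begin{theorem}\label{thm:cost}
For a non-degenerate problem and every $\epsilon>0$ we have
\begin{align}
 \ln K_n^*(\epsilon)=nC-\kappa\ln n+o(\ln n).
\end{align}
Under the conditions of item 2 of Theorem~\ref{thm:main} we have $\ln K_n^*(\epsilon)=nC+O(1)$.
\end{theorem}
\begin{proof}
The identity \eqref{eq:mean} becomes
\begin{align}
 \ln K-H(M|Y^n)+D_n+\sum_i\E\,s(X_i)=nC+\lambda\Big(\sum_i\E\chi(X_i)-n\Gamma\Big).
 \label{eq:costid}
\end{align}
Apply Corollary~\ref{cor:code} on $\set X$ with $K=\lfloor\exp(nC-\kappa'\ln n-c_2)\rfloor$. Here $I=C$: this holds for every $P\in\set P_Q$ if $Q$ is rigid, and otherwise we choose $P$ to be optimal. The left-hand side of \eqref{eq:costid} is at most $nC$, so the cost constraint is met. Choosing $\kappa'$ as in the proof of Theorem~\ref{thm:main} gives both lower bounds on $\ln K_n^*(\epsilon)$.

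For a code with $K_n^*(\epsilon)$ messages, \eqref{eq:costid} and the bound just proved give
\begin{align}
 0\le D_n+\sum_i\E\,s(X_i)\le nC-\ln K_n^*(\epsilon)+\epsilon=O(\ln n).
\end{align}
This finishes the proof if $\kappa=0$. Otherwise $Q$ is rigid, $D_n=O(\ln n)$, and the letters outside $\set X$ are used $O(\ln n)$ times on average. Theorem~\ref{thm:converse} with $\pi_0=1$ gives $D_n\ge\kappa\ln n+o(\ln n)$.
\end{proof}

For example, the binary symmetric channel with $0<p<1/2$, $\chi(x)=x$, and $0<\Gamma<1/2$ has the coefficient \eqref{eq:bsc} with $q=p+\Gamma(1-2p)$. The equivocation in Theorem~\ref{thm:cost} cannot be replaced by a fixed error probability. A code could then give up on some messages and spend their cost on the others, which changes even the first-order term, cf.~\cite{tft}.

\appendices

\section{Proof of Lemma~\ref{lem:random}}
\label{app:random}
Assign an independent seed to each message. Condition on the transmitted seed and on $Y^n$. The likelihood of $Y^n$ under any other seed then has mean $\bar P(Y^n)$, so Jensen's inequality bounds the averages over codes as
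\begin{align}
 \E\,H(M|Y^n)\le\E\ln(1+Ke^{-J}),\qquad
 \E\,\diverg{P_{Y^n}}{\bar P}\le\E\ln(1+e^J/K).
\end{align}
Let $F=|J-\ln K-a|$. The first bound is at most
\begin{align}
 \E\ln(1+e^{F-a})\le e^{-a/2}+\E\big[(F+1)\mathbf 1\{F>a/2\}\big]
 \le e^{-a/2}+\frac{2c_0^2}{a}+\frac{4c_0^2}{a^2}
\end{align}
and we choose $a>0$ so that this is at most $\epsilon/4$. The second bound is at most $\ln2+a+c_0$. Moreover,
\begin{align}
 D_n-\diverg{P_{Y^n}}{\bar P}=\sum_{y^n}P_{Y^n}(y^n)\ln\frac{\bar P(y^n)}{Q^n(y^n)}
 \label{eq:avg}
\end{align}
is an average of $K$ independent terms that are bounded by $n$ and have mean $\diverg{\bar P}{Q^n}$. Its variance is at most $1$.

Consider the events that the equivocation exceeds $\epsilon$, that $\diverg{P_{Y^n}}{\bar P}$ exceeds $4(\ln2+a+c_0)$, and that \eqref{eq:avg} exceeds its mean by more than $2$. Each has probability at most $1/4$, so some code avoids all three.

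\section{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}
We use the following fact for non-negative numbers $\omega_i$ and exponents $r>s>0$:
\begin{align}
 \omega_i\le\Big(1-\frac r{\tau_{i-1}}\Big)_+\omega_{i-1}+c\,\tau_{i-1}^{s-1}\ \text{ for all }i>\ell
 \quad\Longrightarrow\quad \omega_i=O\big((\tau_i/n)^r\omega_\ell+\tau_i^s\big).
 \label{eq:rec}
\end{align}
It follows by iterating, since $\prod_{j<l\le i}(1-r/\tau_{l-1})_+\le(2\tau_i/\tau_j)^r$.

Rescaling the second coordinate makes the off-diagonal entry of $A$ as small as we like. We may thus assume that $x^TAx\ge(\frac12+2\delta)|x|^2$ for some $\delta>0$. Choose $t_*>0$ so that the error term in \eqref{eq:drift} has norm at most $\delta t_i$ when $t_i\le t_*$. Let $N$ be the first $i\ge\ell$ with $|x_i|>t_*\tau_i$, and let $N=\infty$ if there is none. Fix an integer $m\ge1$ and write $\tau=\tau_{i-1}$. On the event $N\ge i$, Taylor's theorem and Young's inequality give
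\begin{align}
 \E\big[|x_i|^{2m}\,\big|\,\mathrm{past}\big]
 &\le\Big(1-\frac{m(1+2\delta)}\tau\Big)|x_{i-1}|^{2m}+c\big(1+|x_{i-1}|^{2m-2}\big)\nonumber\\
 &\le\Big(1-\frac{m(1+\delta)}\tau\Big)|x_{i-1}|^{2m}+c\,\tau^{m-1}.
\end{align}
By \eqref{eq:rec}, we have $\E[|x_i|^{2m}\mathbf 1\{N\ge i\}]=O(\tau_i^m)$. Markov's inequality now shows that $\Pr[N=j]$ decays faster than every power of $\tau_j$. On the event $N=j$ we have $|x_i|\le c\tau_j$ for all $i\ge j$, because the increments are bounded and $|x_\ell|\le cn$. Hence
\begin{align}
 \E|x_i|^{2m}\le O(\tau_i^m)+\sum_{j<i}(c\tau_j)^{2m}\Pr[N=j]=O(\tau_i^m)
\end{align}
which proves the first claim.

Next put $B_i=\E[x_ix_i^T]-\tau_i\Sigma$, so that $\|B_i\|=O(\tau_i)$ in operator norm. We have $\E[|x_{i-1}|t_i^2+t_i]=O(\tau^{-1/2})$, and \eqref{eq:drift} and \eqref{eq:cov} give
\begin{align}
 B_i=(\mathrm{Id}-A/\tau)\,B_{i-1}\,(\mathrm{Id}-A/\tau)^T+O(\tau^{-1/2}).
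\end{align}
Since $\|\mathrm{Id}-A/\tau\|^2\le1-(1+4\delta)/\tau+O(\tau^{-2})$, we can apply \eqref{eq:rec} with $r=1+4\delta$ and $s=1/2$. The result is $\|B_i\|=O(n(\tau_i/n)^{1+4\delta}+\sqrt{\tau_i})$, which implies \eqref{eq:covsum}.

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}
In this appendix $\tau_i=n-i+\ln^6n$. Let $L_i$ indicate that $X_i$ is an extra letter. For extra letters define $\nu(x,y)=h(y)$ if $W$ is singular on $\set X$, and $\nu(x,y)=0$ otherwise. Put
\begin{align}
 \nu_i=\nu(X_i,Y_i),\qquad G_i=\sum_{j\le i}g(Y_j),\qquad T_i=\sum_{j\le i}\nu_j,\qquad b=\ln K-nI
\end{align}
so that $G_n+T_n-b=S_n-\ln K+O(\sum_iL_i)$.

\emph{Step 1: A good event.}
Let $\set E$ be the event that
\begin{align}
 |G_n+T_n-b|\le\ln^2n\quad\text{and}\quad|G_i+T_i-b|\le3\sqrt{\tau_i}\,\ln n\ \text{ for }0\le i\le n.
 \label{eq:good}
\end{align}
By \eqref{eq:bayes} and Markov's inequality, the first condition holds with probability at least $\pi_0-o(1)$.

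Let $\set A$ be the event that $|G_n-G_i|>\sqrt{\tau_i}\ln n$ for some $i$. Hoeffding's inequality gives $Q^n(\set A)\le2ne^{-c\ln^2n}$, and data processing gives
\begin{align}
 \Pr[\set A]\le\frac{D_n+\ln2}{\ln(1/Q^n(\set A))}\to0.
\end{align}
The $\nu_i$ are bounded, and $\nu_i$ has mean zero given $(M,Y^{i-1})$ unless $L_i=1$. By the inequalities of Azuma and Markov, we thus have $|T_n-T_i|\le\sqrt{\tau_i}\ln n$ for all $i$ with probability tending to one. It follows that $\Pr[\set E]\ge\pi_0-o(1)$. In particular, \eqref{eq:good} with $i=0$ shows that $\frac1n\ln K\to I$.

From now on, all expectations and pmfs are \emph{conditioned on $\set E$}. Let $W_i'$ and $Q_i'$ be the pmfs of $Y_i$ given $(M,Y^{i-1})$ and given $Y^{i-1}$, respectively. Let $\delta_i$ be the $\ell_1$ distance between $W_i'$ and $W_{X_i}$. The conditioned pmf of $(M,Y^n)$ has divergence $\ln(1/\Pr[\set E])$ from the original one, so the chain rule and Pinsker's inequality give $\sum_i\E\delta_i^2=O(1)$. We still have $\sum_i\E L_i=O(\ln n)$. Since the indicator of $\set E$ carries at most $\ln2$ nats about $Y^n$, we also have
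\begin{align}
 D':=\sum_i\E\,\diverg{Q_i'}{Q}\le\frac{D_n+\ln2}{\Pr[\set E]}=O(\ln n).
 \label{eq:Dprime}
\end{align}
Define
\begin{align}
 a_i=\E[\nu_i|M,Y^{i-1}],\qquad\bar a_i=\E[\nu_i|Y^{i-1}],\qquad\bar g_i=\E[g(Y_i)|Y^{i-1}]
\end{align}
and note that $|a_i|\le c(\delta_i+L_i)$. By the Cauchy--Schwarz inequality, any random variables with $|t_i|\le6/\ln^2n$ satisfy
\begin{align}
 \sum_i\E\big[|t_i|(\delta_i+L_i)\big]\le c\Big(\sum_i\E t_i^2\Big)^{1/2}+o(1).
 \label{eq:err}
\end{align}
For sequences of random variables we use the inner product
\begin{align}
 \ip{F}{F'}_*=\frac1\Omega\sum_{i=1}^n\frac{\E[F_iF_i']}{\tau_i},\qquad\Omega=\sum_{i=1}^n\frac1{\tau_i}=(1+o(1))\ln n
\end{align}
and its norm $\|\cdot\|_*$. Since $\tau_i\ge\ln^6n$, the norms of the sequences $a$, $\bar a$, and $\bar g$ tend to zero.

\emph{Step 2: Visible fluctuations cost divergence.}
Define
\begin{align}
 z_i=G_i+\E[T_i|Y^i]-b,\qquad\xi_i=T_i-\E[T_i|Y^i],\qquad\eta_i=\E[T_i|Y^i]-\E[T_i|Y^{i-1}].
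\end{align}
By \eqref{eq:good}, both $|z_i|$ and $|\xi_i|$ are at most $6\sqrt{\tau_i}\ln n$, and both $z_n^2/\tau_n$ and $\xi_n^2/\tau_n$ are $o(1)$. We have
\begin{align}
 z_i=z_{i-1}+\bar g_i+\bar a_i+\zeta_i,\qquad\zeta_i=g(Y_i)-\bar g_i+\eta_i
\end{align}
where $\E[\zeta_i|Y^{i-1}]=0$. Put $t_i=z_{i-1}/\tau_{i-1}$, so that $\E[t_i\bar a_i]=\E[t_ia_i]$. Lemma~\ref{lem:square} gives
\begin{align}
 \frac{\E z_i^2}{\tau_i}-\frac{\E z_{i-1}^2}{\tau_{i-1}}\ge\frac{\E\zeta_i^2}{\tau_i}+\E\big[t_i^2+2t_i\bar g_i+2t_ia_i\big].
 \label{eq:energy}
\end{align}
Fix $0<\theta<1$. We apply $\diverg{Q_i'}Q\ge s\bar g_i-\ln\sum_yQ(y)e^{sg(y)}$ with $s=-\theta t_i/V_g$ and expand the logarithm to obtain
\begin{align}
 -2t_i\bar g_i\le\frac{2V_g}\theta\diverg{Q_i'}Q+\theta t_i^2+c|t_i|^3.
\end{align}
Here $\sum_i|t_i|^3\le c\ln^3n\sum_i\tau_{i-1}^{-3/2}=O(1)$. Sum \eqref{eq:energy} over $i$, write $\Theta=\sum_i\E t_i^2$, and use \eqref{eq:err}. This gives
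\begin{align}
 \Omega\|\zeta\|_*^2\le\frac{2V_g}\theta D'-(1-\theta)\Theta+c\sqrt\Theta+O(1)\le\frac{2V_g}\theta D'+O(1).
 \label{eq:upper}
\end{align}
In particular, $\|\zeta\|_*$ and $\|\eta\|_*$ are bounded.

\emph{Step 3: Hidden fluctuations must be disclosed.}
Writing $T_i-\E[T_i|Y^{i-1}]$ in two ways gives
\begin{align}
 \xi_i+\eta_i=(\xi_{i-1}+a_i-\bar a_i)+(\nu_i-a_i).
 \label{eq:twoways}
\end{align}
On each side the two terms are orthogonal. Put $t_i'=\xi_{i-1}/\tau_{i-1}$, so that $\E[t_i'\bar a_i]=0$. Lemma~\ref{lem:square} gives
\begin{align}
 \frac{\E\eta_i^2}{\tau_i}\ge\frac{\E(\nu_i-a_i)^2}{\tau_i}+\frac{\E\xi_{i-1}^2}{\tau_{i-1}}-\frac{\E\xi_i^2}{\tau_i}+\E\big[(t_i')^2+2t_i'a_i\big].
\end{align}
With $\Theta'=\sum_i\E(t_i')^2$, summing and using \eqref{eq:err} gives
\begin{align}
 \Omega\|\eta\|_*^2\ge\Omega\|\nu-a\|_*^2+\Theta'-c\sqrt{\Theta'}-o(1).
\end{align}
We conclude that
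\begin{align}
 \|\eta\|_*^2\ge\|\nu\|_*^2-o(1)\qquad\text{and}\qquad\Theta'=O(\ln n).
 \label{eq:disclose}
\end{align}

\emph{Step 4: Limits.}
Pass to a subsequence on which $D_n/\ln n$ tends to its limit inferior and the average of the pmfs of the $X_i$, with weights $1/(\Omega\tau_i)$, tends to some $P$. Since $\sum_i\tau_i^{-2}=O(\ln^{-6}n)$, the Cauchy--Schwarz and Pinsker inequalities give
\begin{align}
 \sum_i\tau_i^{-1}\,\E\big[\delta_i+L_i+\|Q_i'-Q\|_1\big]\to0.
\end{align}
Thus the weighted average of the pmfs of $(X_i,Y_i)$ tends to $P\times W$, the extra letters have no mass under $P$, and $P\in\set P_Q$. Let $h,V_h,V_r$ belong to this $P$, and write $g$ and $h$ also for the sequences $g(Y_i)$ and $h(Y_i)$. We have
\begin{align}
 \|g\|_*^2\to V_g,\quad\|h\|_*^2\to V_h,\quad\ip gh_*\to0,\quad\ip\nu h_*\to V_h,\quad\|\nu\|_*^2\to V_h+V_r.
\end{align}

Multiply \eqref{eq:twoways} by $h(Y_i)$ and use $\E[\xi_ih(Y_i)]=0$ to obtain
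\begin{align}
 \E[\eta_ih(Y_i)]=\E[(\nu_i-\bar a_i)h(Y_i)]+\E[\xi_{i-1}h(Y_i)].
\end{align}
Since $h\in\set H$, we have $|\E[h(Y_i)|M,Y^{i-1}]|\le c(\delta_i+L_i)$. By \eqref{eq:err} and \eqref{eq:disclose}, the sum $\sum_i|\E[\xi_{i-1}h(Y_i)]|/\tau_i$ is therefore $O(\sqrt{\ln n})=o(\Omega)$. Hence $\ip\eta h_*\to V_h$. It follows that $\|\eta-h\|_*^2\ge V_r-o(1)$ and $\ip{g+\eta-h}{h}_*\to0$. The triangle inequality now gives
\begin{align}
 \|\zeta\|_*^2=V_h+\|g+(\eta-h)\|_*^2+o(1)\ge V_h+\big(\sqrt{V_r}-\sqrt{V_g}\big)_+^2-o(1).
\end{align}
If $W$ is singular then $T_i$ is a function of $Y^i$, so $\eta_i=h(Y_i)-\bar a_i$ and $\|\zeta\|_*^2\to V_h+V_g$. In both cases $\|\zeta\|_*^2\ge2V_g\kappa-o(1)$. Combine this with \eqref{eq:Dprime} and \eqref{eq:upper}, and let $\theta\to1$.

\section{Proof of Theorem~\ref{thm:encoder}}
\label{app:encoder}
Every encoder below draws each input from a pmf between $P/2$ and $3P/2$. Each conditional output pmf then lies between $Q/2$ and $3Q/2$, so $|\ln(\bar P/Q^n)|\le n$. Steps 1--4 treat the encoder of Sec.~\ref{subsec:encoder}, and Step~5 treats the remaining cases. We write $\tau=\tau_{i-1}$.

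Since $u_i$ is a function of $y^{i-1}$ and $g$ has mean zero under $Q$,
\begin{align}
 R(y^n)=Q^n(y^n)\prod_{i>\ell}\big(1+u_ig(y_i)\big)
\end{align}
is a pmf. Put $F=\ln(\bar P(Y^n)/R(Y^n))$. Adding \eqref{eq:xi} and \eqref{eq:z} and summing over $i$, we have
\begin{align}
 J-nI-b&=\xi_n+z_n-U-F\label{eq:J}\\
 \diverg{\bar P}{Q^n}&=\E F+\sum_{i>\ell}\E\ln\big(1+u_ig(Y_i)\big).\label{eq:Dbar}
\end{align}
It suffices to show that $\xi_n$, $z_n$, and $F$ have bounded second moments, and that the sum in \eqref{eq:Dbar} is $\kappa'\ln n+O(1)$.

\emph{Step 1: Moments.}
Let $x_i=(\xi_i,z_i)^T$ and $t_i=|x_{i-1}|/\tau$. Define
\begin{align}
 \rho=\ip k\eta,\qquad\alpha=\ip k{g+\eta},\qquad v=\|g+\eta\|^2=2V_g\kappa'.
\end{align}
Under $P\times W$, the definitions \eqref{eq:design} give
\begin{align}
 \E[(\nu-\eta)^2]=2\rho-\sigma^2,\qquad\E[(\nu-\eta)(g+\eta)]=-\alpha.
 \label{eq:second}
\end{align}
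The first expression is positive, because $W$ is non-singular and $P$ has full support. Thus $\rho/\sigma^2>1/2$.

Given the past, $Y_i$ has the pmf $Q\,(1+u_ig+e_ik)$ and $\nu(X_i,Y_i)$ has mean zero. Since $\ip\eta g=-\beta V_g$, the conditional means of the increments \eqref{eq:xi} and \eqref{eq:z} are $-\rho e_i$ and $V_gu_i+\alpha e_i+O(t_i^2)$, respectively. Clipping occurs only if $t_i\ge c$, so it changes $u_i$ and $e_i$ by $O(t_i^2)$. Together with \eqref{eq:second}, this verifies \eqref{eq:drift} and \eqref{eq:cov} for
\begin{align}
 A=\begin{bmatrix}\rho/\sigma^2&0\\-\alpha/\sigma^2&1\end{bmatrix},\qquad
 \Sigma=\begin{bmatrix}\sigma^2&0\\0&v\end{bmatrix},\qquad
 A\Sigma+\Sigma A^T-\Sigma=\begin{bmatrix}2\rho-\sigma^2&-\alpha\\-\alpha&v\end{bmatrix}.
\end{align}
Up to a term $O(\sqrt n)$, the vector $x_\ell$ is a sum of $\ell$ bounded, centered, independent vectors. Lemma~\ref{lem:moments} therefore applies. It gives $\E|x_n|^2=O(1)$ and $\E t_i^m=O(\tau^{-m/2})$. Moreover, \eqref{eq:covsum} gives
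\begin{align}
 \sum_{i>\ell}\E\ln\big(1+u_ig(Y_i)\big)
 &=\sum_{i>\ell}\E\Big[\frac{V_g}2u_i^2+\ip gk\,u_ie_i+O(t_i^3)\Big]\nonumber\\
 &=\sum_{i>\ell}\frac v{2V_g\tau_{i-1}}+O(1)=\kappa'\ln n+O(1).
\end{align}
It remains to bound $\E F^2$.

\emph{Step 2: Time reversal.}
Let $\gamma_i$ be the Gaussian density with mean zero and variance $\sigma^2\tau_i$. For fixed $y^{i-1}$, let $p_i(\cdot|\xi)$ be the input pmf that is used when $\xi_{i-1}=\xi$. For an input letter $x$ define
\begin{align}
 \Delta_i(x,y)&=\nu(x,y)-\eta(y)-\beta V_gu_i\\
 \psi_i(x,\xi,y)&=\frac{\gamma_{i-1}(\xi-\Delta_i(x,y))}{\gamma_i(\xi)}\cdot\frac{p_i(x\,|\,\xi-\Delta_i(x,y))\,w_x(y)}{1+u_ig(y)}
 \label{eq:psi}
\end{align}
and let $\Psi_i(\xi,y)=\sum_x\psi_i(x,\xi,y)$. Let $p_0(\cdot|y^\ell)$ be the density of $\xi_\ell$ given $Y^\ell=y^\ell$. The joint density of $(Y^n,\xi_\ell,X_{\ell+1},\dots,X_n)$, evaluated at these random variables, telescopes to
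\begin{align}
 \Big[R(Y^n)\,\gamma_n(\xi_n)\prod_{i>\ell}\frac{\psi_i(X_i,\xi_i,Y_i)}{\Psi_i(\xi_i,Y_i)}\Big]e^\Lambda,\qquad
 \Lambda=\ln\frac{p_0(\xi_\ell|Y^\ell)}{\gamma_\ell(\xi_\ell)}+\sum_{i>\ell}\ln\Psi_i(\xi_i,Y_i).
 \label{eq:reverse}
\end{align}
The expression in brackets is itself a probability density. It describes drawing $Y^n$ from $R$ and $\xi_n$ from $\gamma_n$, and then, for $i=n,\dots,\ell+1$, drawing $X_i$ from $\psi_i/\Psi_i$ and setting $\xi_{i-1}=\xi_i-\Delta_i(X_i,Y_i)$. No Jacobian appears because $\xi_n-\xi_\ell$ depends only on the inputs and outputs.

We thus have $\E e^{F-\Lambda}\le1$, and also $\E e^{-F}\le1$. Hence $(F-\Lambda)_+$ and $(-F)_+$ have exponential tails. Since $|F|\le\Lambda_++(F-\Lambda)_++(-F)_+$, it suffices to show that $\E\Lambda_+^2=O(1)$.

\emph{Step 3: The first term of $\Lambda$.}
Since $W$ is non-singular, there is a $y_0$ such that $\nu(X,Y)$ has positive variance given $Y=y_0$. Let $N_0$ count the occurrences of $y_0$ in $Y^\ell$. Given $Y^\ell$, the summands of $\xi_\ell-U$ are independent, and $p_0(\xi|Y^\ell)$ is the probability that their sum lies in $[\xi-1,\xi]$. The Berry--Esseen theorem, applied to the $N_0$ summands with $Y_i=y_0$, gives $p_0\le c/\sqrt{1+N_0}$. Therefore
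\begin{align}
 \ln\frac{p_0(\xi_\ell|Y^\ell)}{\gamma_\ell(\xi_\ell)}\le c+\frac12\ln\frac n{1+N_0}+\frac{\xi_\ell^2}{2\sigma^2\tau_\ell}.
\end{align}
The right-hand side has a bounded second moment, because the binomial variable $N_0$ satisfies $\E[n/(1+N_0)]=O(1)$ and because $\E\xi_\ell^4=O(n^2)$.

\emph{Step 4: The sum in $\Lambda$.}
Put $\tilde t_i=t_i+\tau^{-1/2}$ and abbreviate
\begin{align}
 r=\frac{\xi_i}{\sigma^2\tau},\qquad\omega=r^2-\frac1{\sigma^2\tau},\qquad\Delta(x,y)=\nu(x,y)-\eta(y).
\end{align}
Note that $r$ and $u_i$ are $O(\tilde t_i)$ and that $\omega=O(\tilde t_i^2)$. Suppose first that $\tilde t_i$ is less than a small constant, so that no clipping occurs in \eqref{eq:psi}. Taylor's theorem gives
\begin{align}
 \frac{\gamma_{i-1}(\xi_i-\Delta_i)}{\gamma_i(\xi_i)}&=1+r\Delta-\beta V_g\,ru_i+\frac\omega2(\Delta^2+\sigma^2)+O(\tilde t_i^3)\\
 p_i(x|\xi_i-\Delta_i)&=P(x)+u_i\phi_g(x)+\Big(r-\frac\Delta{\sigma^2\tau}\Big)\phi_k(x)+O(\tilde t_i^3).
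\end{align}
Multiply these two expressions and $w_x(y)$, and sum over $x$. The first-order terms are $u_ig+r(f-\eta+k)=u_ig$. We obtain
\begin{align}
 \ln\Psi_i(\xi_i,y)=\omega\,q_1(y)+ru_i\,q_2(y)+O(\tilde t_i^3)
 \label{eq:Psi}
\end{align}
with the fixed functions
\begin{align}
 q_1&=\frac{\sigma^2}2+\sum_xw_x\Big(\frac12P(x)\Delta^2+\phi_k(x)\Delta\Big),\qquad
 q_2=\sum_xw_x\phi_g(x)\Delta-\beta V_g.
\end{align}
For arbitrary $\tilde t_i$, the definition \eqref{eq:psi} gives $|\ln\Psi_i(\xi_i,y)|\le c(1+\tilde t_i^2)$. Thus \eqref{eq:Psi} also holds when $\tilde t_i$ is not small.

Both $q_1$ and $q_2$ have mean zero under $Q$. Indeed, $\nu$ has mean zero under every row, so \eqref{eq:second} gives
\begin{align}
 \ip{q_1}1=\frac{\sigma^2}2+\frac{2\rho-\sigma^2}2-\ip k\eta=0,\qquad
 \ip{q_2}1=-\ip g\eta-\beta V_g=0.
\end{align}
The means of $q_1(Y_i)$ and $q_2(Y_i)$ given the past are therefore $O(t_i)$. Replacing $\xi_i$ by $\xi_{i-1}$ in $r$ and $\omega$ changes \eqref{eq:Psi} by $O(\tilde t_i^3)$ and makes the coefficients depend only on the past. Hence $\ln\Psi_i(\xi_i,Y_i)$ is a martingale difference of size $O(\tilde t_i^2)$ plus a remainder of size $O(\tilde t_i^3)$. Orthogonality, Minkowski's inequality, and Step~1 give
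\begin{align}
 \Big(\E\Big[\Big(\sum_{i>\ell}\ln\Psi_i(\xi_i,Y_i)\Big)^2\Big]\Big)^{1/2}
 \le c\Big(\sum_{i>\ell}\tau_{i-1}^{-2}\Big)^{1/2}+c\sum_{i>\ell}\tau_{i-1}^{-3/2}=O(1).
\end{align}
This completes the proof for rigid $Q$ and non-singular $W$.

\emph{Step 5: The remaining cases.}
If $W$ is singular then $\nu=f=h$. Use the same encoder with $\beta=0$ and with $U$, $\xi_i$, and $e_i$ all set to zero. Then $\bar P=R$ and $F=0$. Step~1 applies to the scalar process $z_i$ with $A=1$ and $\Sigma=\|g+h\|^2=V_g+V_h=2V_g\kappa$. The claim follows from \eqref{eq:J} and \eqref{eq:Dbar}.

If $Q$ is not rigid then there is a $\phi$ with $\sum_x\phi(x)w_x=0$ and $\sum_x\phi(x)d(x)>0$. The first relation implies $\sum_x\phi(x)=0$, and we scale $\phi$ so that $|\phi|\le P/2$. Put $z_i=S_i-i(I+b/n)$. Draw $X_i$ from $P+\phi$ if $z_{i-1}<0$ and from $P-\phi$ otherwise. The conditional output pmf is always $Q$, so $\bar P=Q^n$ and $J-nI-b=z_n$. For large $n$, the process $z_i$ has bounded increments and a drift toward zero that is bounded away from zero. There are thus constants $\theta,\delta>0$ with
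\begin{align}
 \E[\cosh(\theta z_i)\,|\,\mathrm{past}]\le(1-\delta)\cosh(\theta z_{i-1})+c.
\end{align}
Since $z_0=0$, we obtain $\E z_n^2=O(1)$.

\end{document}
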